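# WHEN GAMES GROW: SHARP RESOLUTION LIMITS FOR LEARNING EQUILIBRIUM CORRESPONDENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Estimating all $\tau$-approximate equilibria of a zero-sum game has a Gaussian minimax limit when the dimension is fixed, the game is close to a known centre, and the design is deterministic. That theorem gives neither a convergence rate nor the value of the limit. We determine the Hausdorff risk without these three restrictions. For $m\times n$ games and $T$ adaptive queries with noise level $\sigma\ge\tau$, it has order $\min\{1,\rho\}$, where $\rho=(\sigma/\tau)\sqrt{2mn\log(2mn)/T}$. In large games, as $\rho\to0$, the deterministic-design risk is $(8+o(1))\rho$ and is attained by an explicit polytope. Adaptive querying saves at most half of the queries in this regime. At smaller budgets the adaptive risk has a plateau at exactly $2$, which for $n\times n$ games extends from about $n/\tau^2$ to $n^2\log n/\tau^2$ queries. We also prove a sharp nonasymptotic rate for the set convergence behind the local theorem, and extend its Gaussian comparison down to exact equilibria.

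## 1 INTRODUCTION

A learner can find one approximate equilibrium of a large zero-sum game after reading a small part of the payoff matrix. Describing all approximate equilibria is more demanding, since each profile has to be either admitted or excluded. We ask how many noisy payoff queries this takes.

The difficulty is visible in the family

$$A(P,Q):=\begin{pmatrix}P&0\\0&-Q^\top\end{pmatrix},\qquad P,Q\ge0. \tag{1.1}$$

The first row and last column form an exact equilibrium of every member. If column $j$ of $P$ vanishes, it is also an optimal pure strategy. But a single entry $L\tau$ anywhere in that column caps its weight at $1/L$ in every $\tau$-equilibrium. The correspondence therefore depends on individual entries throughout both blocks.

Our starting point is *When Equilibria Bifurcate* (Anonymous, n.d.), cited below as [WEB]. For a fixed game $A_\star$ and $\lambda>0$, its Theorem 2 shows that the $t\lambda$-equilibria of $A_\star+tH$ converge to a polytope $\mathcal K_\lambda(H)$. Its Theorem 4 deduces convergence of the local minimax risk to a Gaussian benchmark. It leaves open a rate, unknown centres, growing action sets, matching adaptive bounds, unknown noise laws, and explicit near-minimax rules.

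We prove three results.

- **A sharp local rate.** Theorem 2 bounds the set discrepancy by $\kappa_\star t(\lambda+4\|H\|_\infty)^2/\lambda$, where $\kappa_\star$ is the error-bound constant of $A_\star$. The dependence on $t$ and $\lambda$ is optimal. Corollary 3 makes the Gaussian comparison quantitative.
- **The global risk.** Theorem 4, our main result, gives the minimax risk over all games and adaptive procedures, up to universal constants and in every dimension. It also gives the exact leading constant for deterministic designs in large games.
- **A second transition.** For $n\times n$ games with $n\to\infty$, $\tau\to0$ and $T\tau^2/\sigma^2\asymp n^\gamma$, Theorems 4 and 5 give

$$\text{adaptive minimax risk}\longrightarrow\begin{cases}4,&\gamma<1,\\2,&1<\gamma\le2,\\0,&\gamma>2.\end{cases} \tag{1.2}$$

Deterministic designs remain at the trivial value $4$ for all $\gamma<2$.

**Relation to prior theory.** The estimand, the loss and the set $\mathcal K_\lambda(H)$ come from [WEB]. The restricted game defining that set goes back to Mills (1956). Uniform payoff estimates are known to give inner and outer approximations of equilibrium sets (Areyan Viqueira et al., 2019; Tuyls et al., 2020; Cousins et al., 2022). Lipschitz stability of approximate solutions of convex problems is also classical (Robinson, 1975; Attouch & Wets, 1993). The upper bound in Theorem 4 just combines these facts. What is new is its optimality, including the logarithm and the constant.

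Our Bayesian lower bounds are in the spirit of adaptive sensing (Arias-Castro et al., 2013; Castro, 2014) and exact sup-norm estimation (Korostelev, 1993). The plateau estimator uses the algorithm of Grigoriadis & Khachiyan (1995) as a subroutine.

Table 1: Closest results and what is added here.

| Work | Result | Added here |
|---|---|---|
| [WEB] | Local Gaussian limit in fixed dimension | Rate, unknown centre, all dimensions, adaptive designs |
| Cousins et al. (2022) and predecessors | Set containments from uniform payoff estimates | Hausdorff lower bounds and exact constant |
| Maiti et al. (2023; 2025) | One equilibrium with noise, or all exact equilibria without noise | All approximate equilibria with noise |
| Barbara et al. (2026) | Hausdorff rates for payoff sets inferred from play | Forward problem, from payoffs to strategy sets |

**Scope.** The adaptive leading constant is located in $[4\sqrt2,8]$ but not identified. The transition from $4$ to $2$ is located up to a logarithmic factor. We do not claim that our estimator attains each fixed-dimensional local benchmark exactly. General-sum games are not treated.

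## 2 EXPERIMENT AND A BLOCK-GAME REDUCTION

Let $m,n\ge2$, $d=mn$ and $\mathcal Z=\Delta_m\times\Delta_n$. The norm $\|(x,y)\|=\|x\|_1+\|y\|_1$ gives $\mathcal Z$ diameter $4$ and induces the Hausdorff distance $d_{\rm H}$. Matrices carry the entrywise norm $\|\cdot\|_\infty$. Put

$$g_A(x,y):=\max_i(Ay)_i-\min_j(A^\top x)_j,\qquad \mathcal E_\tau(A):=\{z\in\mathcal Z:g_A(z)\le\tau\}.$$

The residual $g_A$ is convex, with minimum zero.

A query returns one entry of $A$ plus fresh $\mathcal N(0,\sigma^2)$ noise. A *procedure* makes $T$ queries and reports a measurable nonempty compact set $\widehat C\subseteq\mathcal Z$. It may randomize, and we include its seed in the transcript. Its design is *deterministic* if the queries are fixed in advance. Define

$$\mathfrak R^{\rm ad}:=\inf_{\text{procedures}}\ \sup_{A\in[-1,1]^{m\times n}}\mathbb E_A\,d_{\rm H}\big(\widehat C,\mathcal E_\tau(A)\big),$$

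and define $\mathfrak R^{\rm det}$ by restricting to deterministic designs. The relevant parameters are

$$\Lambda:=\frac{T\tau^2}{\sigma^2},\qquad \rho:=\sqrt{\frac{2d\log(2d)}{\Lambda}}. \tag{2.1}$$

In (1.1), let $P$ be $m_1\times n_1$ and $Q$ be $n_2\times m_2$, with positive sizes, $m_1+m_2=m$ and $n_1+n_2=n$.

**Proposition 1 (Distances reveal residuals).** *Let $A=A(P,Q)$. Write $y^P$ for the first $n_1$ coordinates of $y$ and $x^Q$ for the last $m_2$ coordinates of $x$. Then*

$$g_A(x,y)=\max_k(Py^P)_k+\max_l(Qx^Q)_l. \tag{2.2}$$

*If $\tau>0$, all entries of $P,Q$ are at most $\tau/2+w$, and $g_A(z)=\tau+s$ with $0\le s\le2w$, then*

$$\Big|\operatorname{dist}(z,\mathcal E_\tau(A))-\frac{4s}{\tau}\Big|\le\frac{16w^2}{\tau^2}. \tag{2.3}$$

*Proof sketch.* Moving toward an equilibrium bounds the distance from above. The narrow range of the entries makes $g_A$ Lipschitz with a nearly matching constant. See Appendix A. □

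## 3 QUANTITATIVE STRATEGIC RESOLUTION

Fix a real matrix $A_\star$ with value $v$ and equilibrium set $\mathcal E_\star=\mathcal X_\star\times\mathcal Y_\star$. Hoffman's (1952) bound provides a finite $\kappa_\star\ge0$ such that

$$\operatorname{dist}(z,\mathcal E_\star)\le\kappa_\star\, g_{A_\star}(z)\qquad(z\in\mathcal Z); \tag{3.1}$$

see [WEB, Proposition C.5]. The branch-survival cost and visible correspondence of [WEB] are

$$\beta_\star(z;H)=\max_{\mu\in\mathcal X_\star}\mu^\top Hy-\min_{\nu\in\mathcal Y_\star}x^\top H\nu,\qquad \mathcal K_\lambda(H)=\{z\in\mathcal E_\star:\beta_\star(z;H)\le\lambda\}.$$

We take these formulas as definitions.

**Theorem 2 (Sharp resolution rate).** *For all $A_\star$, $H$ and $t,\lambda>0$,*

$$d_{\rm H}\big(\mathcal E_{t\lambda}(A_\star+tH),\mathcal K_\lambda(H)\big)\le\kappa_\star\,t\,\frac{(\lambda+4\|H\|_\infty)^2}{\lambda}. \tag{3.2}$$

*There is a $3\times2$ game with $\kappa_\star=1$ for which, whenever $0<t\le1$ and $\lambda>0$, the supremum of the left side over $\|H\|_\infty\le2$ is at least $\frac12\min\{1,t(\lambda+1/\lambda)\}$.*

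Thus $t\ll\lambda\ll1/t$ is exactly the range in which the approximation holds for every base game, uniformly over bounded directions. At $t=T^{-1/2}$, this is the tolerance range $1/T\ll\tau\ll1$.

*Proof architecture.* For one directed distance, project onto $\mathcal E_\star$. For the other, mix each strategy of a visible profile with a correction of weight $\kappa_\star t\|H\|_\infty$. The minimax theorem supplies one correction that works against all replies. Both operations leave an excess residual of order $t^2$, which convexity removes. Appendix B gives the details.

**Example 3.1 (Proof of sharpness).** Take

$$A_\star=\begin{pmatrix}1&-1\\-1&1\\0&0\end{pmatrix},\qquad H=\begin{pmatrix}-1&-1\\1&1\\-1-\lambda&1-\lambda\end{pmatrix}.$$

With $u=y_1-y_2$ we have $g_{A_\star}=|u|+|x_1-x_2|$, so (3.1) holds with $\kappa_\star=1$.

Let $\lambda\le1$. On $\mathcal E_\star$ the cost is $\lambda x_3$, so $\mathcal K_\lambda(H)$ contains a profile with $x=e_3$. Also,

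$$(A_\star+tH)y=(u-t,\ t-u,\ -tu-t\lambda)^\top.$$

The largest coordinate is always nonnegative, and the reply $u=t$ holds $x$ to payoff $-t(t+\lambda)x_3$. Every $t\lambda$-equilibrium therefore has $x_3\le\lambda/(\lambda+t)$. The discrepancy is at least $2t/(\lambda+t)\ge\min\{1,t/\lambda\}$.

For $\lambda\ge1$, use the zero direction instead. A profile with $x=e_3$ and $u=\min\{1,t\lambda\}$ is a $t\lambda$-equilibrium at distance $u$ from $\mathcal E_\star$. The two cases give the stated lower bound.

We now apply (3.2) to the local experiment of [WEB]. Let $\mathcal H$ be a compact set of directions and $R_{\mathcal H}=\max_{\mathcal H}\|H\|_\infty$. Let $q_T,q\in\Delta_d$ be positive, with $Tq_T$ integral.

Write $\mathfrak R_{T,q_T}(\mathcal H,\lambda)$ for the minimax risk of estimating $\mathcal E_{\lambda/\sqrt T}(A_\star+H/\sqrt T)$ over $H\in\mathcal H$, with query counts $Tq_T$. Write $\mathfrak R^{\rm G}_q(\mathcal H,\lambda)$ for the minimax risk of estimating $\mathcal K_\lambda(H)$ from one draw of $\mathcal N(\operatorname{vec}H,\Sigma(q))$, where $\Sigma(q)=\sigma^2\operatorname{diag}(q)^{-1}$. Finally, let $\zeta_T$ be the total variation distance between $\mathcal N(0,\Sigma(q_T))$ and $\mathcal N(0,\Sigma(q))$.

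**Corollary 3 (Gaussian comparison at every resolution).**

*(a) For all $T$ and $\lambda>0$,*

$$\big|\mathfrak R_{T,q_T}(\mathcal H,\lambda)-\mathfrak R^{\rm G}_q(\mathcal H,\lambda)\big|\le\frac{\kappa_\star(\lambda+4R_{\mathcal H})^2}{\lambda\sqrt T}+4\zeta_T.$$

*(b) Fix $A_\star$, $\sigma$ and a class $\mathcal H$ containing a neighbourhood of $0$, and let $q_T\to q$. If $0\le\lambda_T\to0$, both risks converge to*

$$\operatorname{rad}(\mathcal E_\star):=\min_{c\in\mathcal Z}\max_{z\in\mathcal E_\star}\|z-c\|.$$

*The local risk over all adaptive procedures has the same limit.*

For the classes in (b), passing to subsequences shows that the two risks differ by $o(1)$ along every sequence $0\le\lambda_T=o(\sqrt T)$. This includes exact equilibria. Part (b) also replaces the conditional subcritical lower bound of [WEB, Corollary 5] by an exact value at every base game.

## 4 GLOBAL MINIMAX RISK AND ITS LEADING CONSTANT

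Query each entry $\lfloor T/d\rfloor$ times and let $\widehat A$ contain the sample means, with $\widehat A=0$ if $T<d$. The *plug-in report* is

$$\mathcal E_\tau(\widehat A)=\{(x,y)\in\mathcal Z:\ \exists u\in\mathbb R,\ \ \widehat Ay\le u\mathbf 1,\ \ \widehat A^\top x\ge(u-\tau)\mathbf 1\}.$$

Linear optimization over this set is a single linear program. The report uses neither a centre nor $\sigma$.

**Theorem 4 (Global resolution limit).** *Assume $0<\tau\le\min\{\sigma,1\}$.*

*(a) There is a universal $c>0$ such that, for all $m,n\ge2$ and $T\ge1$,*

$$c\min\{1,\rho\}\le\mathfrak R^{\rm ad}\le\mathfrak R^{\rm det}\le9\min\{1,\rho\}.$$

*(b) Along any parameter sequence with $\log d=o(\min\{m,n\})$ and $\rho\to0$,*

$$\mathfrak R^{\rm det}=(8+o(1))\rho,\qquad \mathfrak R^{\rm ad}\ge(4\sqrt2-o(1))\rho.$$

*The plug-in report attains the upper bounds. It does so for any independent noise variables $\varepsilon$ satisfying $\mathbb Ee^{u\varepsilon}\le e^{u^2\sigma^2/2}$ for all $u\in\mathbb R$.*

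In the regime of (b), deterministic designs reach risk $\epsilon$ at the budget

$$T=(128+o(1))\,\frac{\sigma^2\,mn\log(mn)}{\epsilon^2\tau^2},$$

and no adaptive procedure can bring the constant below $64$.

*Proof sketch.* The upper bound follows from $d_{\rm H}(\mathcal E_\tau(A),\mathcal E_\tau(B))\le8\|A-B\|_\infty/\tau$. For the lower bound, we must expose individual payoffs, although the residual sees only best replies. We reserve $O(\log d)$ columns of $P$ as addresses. A small weight on the address of row $k$ makes that row the best reply. Putting the remaining weight on column $j$ then exposes $P_{kj}$. The same is done for $Q$.

By Proposition 1, one set estimate now estimates every sum of a non-address entry of $P$ and one of $Q$. The largest posterior errors in the two blocks add, and (2.3) multiplies their sum by $4/\tau$. Appendix C completes the argument. □

**Why a known centre does not help in the worst case.** The hard games have entries bounded by $\tau$ in absolute value. Theorem 4 therefore also evaluates the local risk of [WEB], optimized over designs, at $A_\star=0$ and $\lambda=\tau\sqrt T$. This holds for every $\mathcal H$ containing $\{H:\|H\|_\infty\le\lambda\}$.

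## 5 THE VALIDITY–COMPLETENESS PLATEAU

For $\rho\gtrsim1$, Theorem 4 says only that the risk has order one. In large games that range has further structure.

**Theorem 5 (Two transitions).** *Fix $\sigma>0$, and let $\tau\to0$ and $n_\wedge:=\min\{m,n\}\to\infty$.*

*(i) If $\Lambda=o(m+n)$, then $\mathfrak R^{\rm ad}\to4$. If $\Lambda=o(d)$, then $\mathfrak R^{\rm det}\to4$.*

*(ii) If $\Lambda=o(d\log n_\wedge)$, then $\liminf\mathfrak R^{\rm ad}\ge2$.*

*(iii) If $\Lambda/((m+n)\log d)\to\infty$, then*

$$\mathfrak R^{\rm ad}\le\frac{8\rho}{1+4\rho}+o(1).$$

*In particular, $\mathfrak R^{\rm ad}\to2$ whenever $(m+n)\log d\ll\Lambda\ll d\log n_\wedge$.*

When $\log m\asymp\log n$, the plateau ends at exactly the order $d\log d$. At that order, (iii) and Theorem 4(a) keep the risk bounded away from both $0$ and $2$.

*Proof sketch.* In (i), an undiscovered column determines both players' strategies. Once one near-equilibrium $\hat z$ has been found, the report $\frac12\hat z+\frac12\mathcal Z$ has loss at most $2+o(1)$. To improve on it, the learner must decide for all but a few columns in (1.1) whether they contain a positive entry. This costs order $d\log n_\wedge$ in units of $\Lambda$. Appendix D gives the proofs. □

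## 6 CONCLUSION

Estimating the whole $\tau$-equilibrium set to small Hausdorff error $\epsilon$ takes order $\sigma^2mn\log(mn)/(\epsilon\tau)^2$ queries. Uniform sampling has the optimal leading constant among deterministic designs in large games. Adaptivity gains at most a constant factor at small error, but reaches error $2$ with polynomially fewer queries. The exact adaptive constant and the risk curves inside the two transition windows remain open.

## REFERENCES

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 1955.

Anonymous [WEB]. When equilibria bifurcate: Statistical resolution limits for learning equilibrium correspondences. Manuscript under review, n.d.

E. Areyan Viqueira, C. Cousins, E. Upfal, A. Greenwald. Learning equilibria of simulation-based games. arXiv:1905.13379, 2019.

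E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory* 59, 2013.

H. Attouch, R. J.-B. Wets. Quantitative stability of variational systems III: ε-approximate solutions. *Math. Programming* 61, 1993.

A. Barbara, R. Poiani, M. Bernasconi, A. Celli. Optimal rates for feasible payoff set estimation in games. arXiv:2602.04397, 2026.

R. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli* 20, 2014.

C. Cousins, B. Mishra, E. Areyan Viqueira, A. Greenwald. Computational and data requirements for learning generic properties of simulation-based games. arXiv:2208.06400, 2022.

M. Grigoriadis, L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.* 18, 1995.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.

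A. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* 38, 1993.

A. Maiti, K. Jamieson, L. Ratliff. Instance-dependent sample complexity bounds for zero-sum matrix games. arXiv:2303.10565, 2023.

A. Maiti, R. Boczar, K. Jamieson, L. Ratliff. Query-efficient algorithm to find all Nash equilibria in a two-player zero-sum matrix game. *ACM Trans. Econ. Comput.* 13, 2025.

H. Mills. Marginal values of matrix games and linear programs. In *Linear Inequalities and Related Systems*, Princeton, 1956.

S. M. Robinson. An application of error bounds for convex programming in a linear space. *SIAM J. Control* 13, 1975.

K. Tuyls et al. Bounds and dynamics for empirical game theoretic analysis. *Auton. Agents Multi-Agent Syst.* 34, 2020.

## APPENDIX ROADMAP

Appendix A contains the common tools and proves Proposition 1. Appendix B proves (3.2) and Corollary 3. Appendices C and D prove Theorems 4 and 5. Each of B, C and D depends only on A.

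## A PRELIMINARIES AND BLOCK GAMES

Write $N_a$ for the number of queries to entry $a$. We use four standard facts.

**(F1)** For nonempty compact sets, $|\operatorname{dist}(z,C)-\operatorname{dist}(z,D)|\le d_{\rm H}(C,D)$.

**(F2)** For any procedure, the chain rule gives
$$D_{\rm KL}(\mathbb P_A\|\mathbb P_B)=\sum_a\mathbb E_A[N_a]\,\frac{(A_a-B_a)^2}{2\sigma^2}.$$
Pinsker's inequality gives $d_{\rm TV}\le\sqrt{D_{\rm KL}/2}$.

**(F3)** The expected maximum of $k$ centred sub-Gaussian variables with variance proxy $u^2$ is at most $u\sqrt{2\log k}$. For $k$ independent standard normals, the maximum divided by $\sqrt{2\log k}$ tends to $1$ in probability. The median of their largest absolute value is at least $c_0\sqrt{\log(2k)}$ for all $k\ge1$, with $c_0>0$ universal.

**(F4)** (Anderson, 1955.) If $X$ is a centred, possibly degenerate, Gaussian vector and $C$ is closed, convex and symmetric, then $\mathbb P(X+b\in C)\le\mathbb P(X\in C)$ for every $b$.

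**Lemma A.1 (Convex interpolation; cf. Robinson, 1975).** *Let $f$ be convex on a convex set $D\subseteq\mathcal Z$, with $f(z_0)\le0$ for some $z_0\in D$. If $z\in D$, $\tau>0$, $s\ge0$ and $f(z)\le\tau+s$, then $z$ is within $4s/\tau$ of $\{z'\in D:f(z')\le\tau\}$.*

*Proof.* Take $z'=z+\frac{s}{\tau+s}(z_0-z)$. □

Since $|g_A-g_B|\le2\|A-B\|_\infty$, the lemma gives

$$d_{\rm H}(\mathcal E_\tau(A),\mathcal E_\tau(B))\le8\|A-B\|_\infty/\tau. \tag{A.1}$$

In particular, $A\mapsto\mathcal E_\tau(A)$ is continuous for $\tau>0$, so the reports used in this paper are measurable.

*Proof of Proposition 1.* The first block of $Ay$ is $Py^P\ge0$, and its second block is nonpositive. The second block of $A^\top x$ is $-Qx^Q\le0$, and its first block is nonnegative. This proves (2.2).

Lemma A.1 bounds the distance by $4s/\tau$. A linear form with coefficients in $[0,M]$ is $M/2$-Lipschitz on a simplex in the $\ell_1$ norm. By (2.2), $g_A$ is therefore $(\tau+2w)/4$-Lipschitz. The distance is thus at least

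$$\frac{4s}{\tau+2w}\ge\frac{4s}{\tau}-\frac{8sw}{\tau^2}\ge\frac{4s}{\tau}-\frac{16w^2}{\tau^2}.\qquad\square$$

## B PROOF OF THE LOCAL RESULTS

### B.1 The rate in Theorem 2

Abbreviate $A=A_\star$, $\kappa=\kappa_\star$, $G=tH$, $B=A+G$, $r=\|G\|_\infty$ and $\tau=t\lambda$. On all of $\mathcal Z$, define

$$U(y)=\max_{\mu\in\mathcal X_\star}\mu^\top Gy,\qquad V(x)=\min_{\nu\in\mathcal Y_\star}x^\top G\nu,\qquad\psi(x,y)=U(y)-V(x).$$

The function $\psi$ is convex and $r$-Lipschitz. By the minimax theorem, its minimum on $\mathcal E_\star$ is zero. Moreover, $\mathcal K_\lambda(H)=\{z\in\mathcal E_\star:\psi(z)\le\tau\}$.

**From perturbed equilibria to visible profiles.** Let $z=(x,y)\in\mathcal E_\tau(B)$. For $\mu\in\mathcal X_\star$ and $\nu\in\mathcal Y_\star$ we have $\mu^\top Ay\ge v\ge x^\top A\nu$. Hence

$$\mu^\top Gy-x^\top G\nu\le\mu^\top By-x^\top B\nu\le\tau,$$

so $\psi(z)\le\tau$. Since $g_A(z)\le\tau+2r$, (3.1) gives $\bar z\in\mathcal E_\star$ with

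$$\|z-\bar z\|\le\kappa(\tau+2r),\qquad\psi(\bar z)\le\tau+\kappa r(\tau+2r). \tag{B.1}$$

This much also holds for $\tau=0$. For $\tau>0$, Lemma A.1 on $\mathcal E_\star$ yields

$$\operatorname{dist}(z,\mathcal K_\lambda(H))\le\kappa(\tau+2r)(1+4r/\tau)\le\kappa(\tau+4r)^2/\tau.$$

**From visible profiles to perturbed equilibria.** Let $\bar z=(\bar x,\bar y)\in\mathcal K_\lambda(H)$ and $s=\kappa r$. If $s>1$, the right side of (3.2) exceeds $4$ and there is nothing to prove. Assume $s\le1$.

For $\mu\in\Delta_m$, put $h(\mu)=v-\min_j(A^\top\mu)_j$. Applying (3.1) to $(\mu,\bar y)$ shows that $\mu$ is within $\kappa h(\mu)$ of $\mathcal X_\star$. Thus $\mu^\top G\bar y\le U(\bar y)+sh(\mu)$. Using also $\mu^\top A\bar y\le v$, we obtain

$$\min_{y'\in\Delta_n}\mu^\top\big[(1-s)A\bar y+sAy'+G\bar y\big]\le(1-s)v+s\big(v-h(\mu)\big)+U(\bar y)+sh(\mu)=v+U(\bar y).$$

By the minimax theorem, one $y'$ achieves this bound for all $\mu$. Set $y=(1-s)\bar y+sy'$. Then $\|y-\bar y\|_1\le2s$, and

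$$By=Ay+G\bar y+G(y-\bar y)\le\big(v+U(\bar y)+2sr\big)\mathbf 1.$$

Exchanging the players gives $x$ with $\|x-\bar x\|_1\le2s$ and $B^\top x\ge(v+V(\bar x)-2sr)\mathbf 1$. Therefore $g_B(x,y)\le\tau+4sr$. By Lemma A.1,

$$\operatorname{dist}(\bar z,\mathcal E_\tau(B))\le4s+16sr/\tau\le\kappa(\tau+4r)^2/\tau.$$

This proves (3.2). □

### B.2 Proof of Corollary 3

(a) We use the transfer argument of [WEB]. The sample means are sufficient, and after centring and scaling they have law $\mathcal N(\operatorname{vec}H,\Sigma(q_T))$. Changing the target alters every loss by at most the bound (3.2) with $t=T^{-1/2}$. Changing the covariance alters the expectation of a loss in $[0,4]$ by at most $4\zeta_T$.

(b) Both targets lie in an $o(1)$ neighbourhood of $\mathcal E_\star$, uniformly in $H$, by (B.1). Reporting a singleton that attains $\operatorname{rad}(\mathcal E_\star)$ proves the upper bound.

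For the lower bound, let $z^\circ=(x^\circ,y^\circ)$ be a vertex of $\mathcal E_\star$. Choose $a,b$ so that $x^\circ$ uniquely maximizes $a^\top x$ on $\mathcal X_\star$ and $y^\circ$ uniquely minimizes $b^\top y$ on $\mathcal Y_\star$. Given $\epsilon>0$, scale them so that $H=a\mathbf 1^\top+\mathbf 1b^\top$ belongs to $\mathcal H$ and $\|H\|_\infty\le\epsilon$. On $\mathcal E_\star$,

$$\beta_\star(z;H)=a^\top(x^\circ-x)+b^\top(y-y^\circ),$$

which is nonnegative and vanishes only at $z^\circ$. By compactness, $\mathcal K_\lambda(H)\to\{z^\circ\}$ as $\lambda\to0$. By (B.1), the finite-sample target lies in an $o(1)$ neighbourhood of $\mathcal K_{\lambda_T+o(1)}(H)$. It therefore also converges to $\{z^\circ\}$.

In the Gaussian experiment, and under any query rule by (F2), the laws at $0$ and $H$ are within $\epsilon/(2\sigma)$ in total variation. Let $\hat z$ be a measurable selection from $\widehat C$. The risk at $H$ is at least

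$$\mathbb E_H\|\hat z-z^\circ\|-o(1)\ge\mathbb E_0\|\hat z-z^\circ\|-\frac{2\epsilon}{\sigma}-o(1)\ge\|\mathbb E_0\hat z-z^\circ\|-\frac{2\epsilon}{\sigma}-o(1).$$

The $o(1)$ term does not depend on the procedure. The maximum of the last norm over the finitely many vertices is at least $\operatorname{rad}(\mathcal E_\star)$. Let $T\to\infty$ and then $\epsilon\downarrow0$. □

## C PROOF OF THE GLOBAL RESOLUTION LIMIT

### C.1 Upper bounds

If $\rho>1/2$, the diameter bound $4$ suffices. Otherwise, $\tau\le\sigma$ and $\log(2d)>2$ give $d/T\le\rho^2/4$. Hence $\lfloor T/d\rfloor\ge(T/d)(1-\rho^2/4)$. By (F3) and (A.1),

$$\mathbb E\,d_{\rm H}\big(\mathcal E_\tau(\widehat A),\mathcal E_\tau(A)\big)\le\frac{8\sigma}{\tau}\sqrt{\frac{2\log(2d)}{\lfloor T/d\rfloor}}\le\frac{8\rho}{\sqrt{1-\rho^2/4}}.$$

This proves both upper bounds, using only the sub-Gaussian assumption.

### C.2 Addressed blocks and their posterior

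An *address system* consists of nonempty sets $S_1,\dots,S_p\subseteq[b]$ with $|S_k\cap S_l|\le\frac34|S_k|$ for $l\ne k$. The corresponding *addressed block* has $p$ rows and two kinds of columns:

- In a *data column* $j$, row $k$ has the entry $\tau/2+\theta_{kj}$.
- In an *address column* $r\in[b]$, row $k$ has the entry $(\tau/2)\mathbf 1\{r\in S_k\}$.

Fix $\alpha\in(0,1)$. The *probe* $y^{kj}$ puts mass $1-\alpha$ on data column $j$ and spreads mass $\alpha$ uniformly over $S_k$.

**Lemma C.1 (Probes expose entries).** *Let $P$ be an addressed block with all $\theta_{kj}\in[0,w]$, where $w\le\alpha\tau/8$. Then $\max_l(Py^{kj})_l=\tau/2+(1-\alpha)\theta_{kj}$.*

*Proof.* Row $k$ has exactly this payoff. Every other row has payoff at most $(1-\alpha)(\tau/2+w)+3\alpha\tau/8\le\tau/2$. □

Put $\varsigma=\sigma\sqrt{d/T}$, so that $\varsigma\sqrt{2\log(2d)}=\rho\tau$. For a constant $M\ge1$, give the data parameters independent priors

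$$\theta_a\sim\mathcal N(w/2,M^2\varsigma^2),\qquad w=4M\rho\tau. \tag{C.1}$$

Let $\mathcal G$ be the event that all $\theta_a$ lie in $[0,w]$. A union bound gives $\mathbb P(\mathcal G^c)\le(2d)^{-3}$. We will always have $w\le\tau/2$, so on $\mathcal G$ the game lies in $[-\tau,\tau]^{m\times n}$. A procedure can be run on any real matrix. Its worst-case risk over $[-1,1]^{m\times n}$ is therefore at least the prior expectation of its loss times $\mathbf 1_{\mathcal G}$.

**Lemma C.2 (Posterior errors).** *Given the transcript of any procedure, the $\theta_a$ are independent Gaussians with variances*

$$\varsigma^2\big(M^{-2}+N_ad/T\big)^{-1}.$$

*Let $\xi$ be $\theta$ minus its posterior mean. For any linear map $\mathsf L$ and transcript-measurable vector $F$, the conditional law of $\|F-\mathsf L\theta\|_\infty$ stochastically dominates that of $\|\mathsf L\xi\|_\infty$.*

*Proof.* The query probabilities do not involve $\theta$. The likelihood is thus proportional to a product of Gaussian densities, with $N_a$ factors involving $\theta_a$ and no factor involving two parameters. Completing the square gives the posterior. The last assertion is (F4), applied conditionally to cubes. □

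### C.3 The lower bound in every dimension

Replacing $A$ by $-A^\top$ exchanges the players, so assume $m\le n$. Take $M=1$ and suppose first that $\rho\le1/64$, so $w\le\tau/16$. Let $Q$ be the $1\times1$ matrix $(\tau/2)$. Choose the $(m-1)\times(n-1)$ matrix $P$ as follows.

- If $m\ge6$, use an addressed block with $p=\lfloor m/3\rfloor$ rows, singleton addresses, $n-1-p$ data columns and $\alpha=1/2$. Pad it with zero rows. Here $p\ge m/4$ and $n-1-p\ge n/2$.
- If $m\le5$, give the first row the entries $\tau/2+\theta_j$ and set the other rows to zero. Use pure columns as probes and put $\alpha=0$.

In both cases there are $D\ge d/10$ data entries. Let $z_a$ pair the last row with the probe of entry $a$. On $\mathcal G$, (2.2) and Lemma C.1 give $g_A(z_a)=\tau+(1-\alpha)\theta_a$; for $m\le5$ this is immediate. Define

$$F_a=\frac{\tau\operatorname{dist}(z_a,\widehat C)}{4(1-\alpha)}. \tag{C.2}$$

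By (F1) and Proposition 1, on $\mathcal G$,

$$d_{\rm H}(\widehat C,\mathcal E_\tau(A))\ge\frac2\tau\|F-\theta\|_\infty-256\rho^2.$$

For every transcript, at least $k=\lceil D/2\rceil$ data entries have $N_a\le2T/D\le20T/d$. Their posterior variances are at least $\varsigma^2/21$. Also $2d\le40k\le(2k)^6$. Lemma C.2 and (F3) therefore give a universal $c_1>0$ such that $\|F-\theta\|_\infty\ge c_1\rho\tau$ with probability at least $1/2$.

This event and $\mathcal G$ occur together with probability at least $1/4$. Hence

$$\mathfrak R^{\rm ad}\ge c_1\rho/4\qquad\text{whenever }\rho\le\rho_0:=\min\{1/64,\ c_1/256\}.$$

If $\rho>\rho_0$, double $T$ until $\rho\in(\rho_0/\sqrt2,\rho_0]$. The minimax risk is nonincreasing in $T$, so the original risk is at least $c_1\rho_0/(4\sqrt2)$. This proves (a).

### C.4 The leading constants

Fix $\alpha\in(0,1)$ and take $M=1/\alpha$. Since $\rho\to0$, eventually $w\le\alpha\tau/8$, and $16w^2/\tau^2=o(\rho)$. Since $d\to\infty$, $\mathbb P(\mathcal G)\to1$.

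We obtain short addresses by the Gilbert–Varshamov argument. Let $\ell=\lceil8\log d\rceil$. By Hoeffding's inequality, a Hamming ball of radius $\ell/4$ occupies at most a fraction $e^{-\ell/8}\le1/d$ of $\{0,1\}^\ell$. Greedy selection gives $d$ words at pairwise distances greater than $\ell/4$. Their graphs in $[\ell]\times\{0,1\}$ form an address system with $b=2\ell=o(\min\{m,n\})$.

Take $m_1=\lfloor m/2\rfloor$ and $n_1=\lfloor n/2\rfloor$, and make both $P$ and $Q$ addressed blocks. Their sets of data entries $D_1,D_2$ each have size $(1/4+o(1))d$.

For $a\in D_1$ and $a'\in D_2$, let $z_{aa'}$ use the probe of $a$ as its column strategy and the probe of $a'$ as its row strategy. On $\mathcal G$, its residual is $\tau+(1-\alpha)(\theta_a+\theta_{a'})$. Define $F_{aa'}$ as in (C.2). Then, on $\mathcal G$,

$$d_{\rm H}(\widehat C,\mathcal E_\tau(A))\ge\frac{4(1-\alpha)}{\tau}\max_{a,a'}|F_{aa'}-\theta_a-\theta_{a'}|-o(\rho).$$

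By Lemma C.2, this maximum conditionally dominates $\max_{D_1}\xi_a+\max_{D_2}\xi_{a'}$ in distribution.

Suppose that, for every transcript, each $D_r$ contains at least $\gamma d$ entries with posterior standard deviation at least $u_r\varsigma>0$. Suppose also that $u_1+u_2\ge u$, where $\gamma,u>0$ are fixed. By (F3), the maximum of $\xi$ over $D_r$ exceeds $(1-\alpha)u_r\rho\tau$ with conditional probability $1-o(1)$, uniformly in the transcript. The worst-case risk is then at least

$$\big(4(1-\alpha)^2u-o(1)\big)\rho. \tag{C.3}$$

It remains to find $u$ for each class of designs.

**Adaptive designs.** Let $T_r$ be the number of queries to $D_r$. By Markov's inequality, for large $d$ a fraction at least $\alpha/(1+\alpha)$ of $D_r$ satisfies

$$N_a\le(1+\alpha)T_r/|D_r|\le4(1+2\alpha)T_r/d.$$

We may thus take $u_r=(\alpha^2+4(1+2\alpha)T_r/T)^{-1/2}$. This function of $T_r$ is convex and decreasing, and $T_1+T_2\le T$. Hence (C.3) holds with $u=2(2+4\alpha+\alpha^2)^{-1/2}$. Letting $\alpha\downarrow0$ gives the constant $4\sqrt2$.

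**Deterministic designs.** Here the blocks can be placed after the design is known. The set $\Gamma=\{a:N_a\le(1+\alpha)T/d\}$ has at least $\alpha d/(1+\alpha)$ elements. Permute the rows and columns of the construction uniformly at random. An entry of $D_1$ and an entry of $D_2$ share neither a row nor a column, so their images form a uniform ordered pair with that property. Therefore

$$\mathbb E\big[\,|\Gamma\cap D_1|\,|\Gamma\cap D_2|\,\big]\ge|D_1||D_2|\,\frac{|\Gamma|(|\Gamma|-m-n)}{d^2}\ge\gamma d^2$$

for some $\gamma=\gamma(\alpha)>0$ and all large $m,n$. Some placement thus has $|\Gamma\cap D_r|\ge\gamma d$ for both $r$. For that placement, (C.3) holds with $u=2(1+\alpha+\alpha^2)^{-1/2}$. Letting $\alpha\downarrow0$ gives the constant $8$. □

## D PROOF OF THE TWO TRANSITIONS

In D.1 and D.2, fix an integer $L\ge1$ and put $h=L\tau$. Eventually $2h\le1$, so all games used below are admissible.

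### D.1 Risk four

Fix nonempty $I\subseteq[m]$ and $J\subseteq[n]$. Let $A^0$ equal $-2h$ on $I^c\times J$ and zero elsewhere. For $(i,j)\in I\times J$, obtain $A^{ij}$ by replacing column $j$ with $-2h\mathbf 1+he_i$. Only entries in $I\times\{j\}$ change. Row $i$ of $A^{ij}$ is $-he_j^\top$, so

$$g_{A^{ij}}(x,y)\ge h(2-x_i-y_j)=\tfrac h2\|(x,y)-(e_i,e_j)\|.$$

The target therefore lies within $2/L$ of $(e_i,e_j)$. The loss is at least $F_{ij}-2/L$, where

$$F_{ij}=\max_{z\in\widehat C}\|z-(e_i,e_j)\|\in[0,4].$$

Evaluating at any one point of $\widehat C$ shows that the average of $F_{ij}$ over $I\times J$ is at least $4-2/|I|-2/|J|$.

Let $\bar N$ be the expected number of queries to $I\times J$ under $A^0$. By (F2) and Jensen's inequality, the average total variation distance between the laws at $A^0$ and $A^{ij}$ is at most $(h/\sigma)\sqrt{\bar N/|J|}$. The worst-case risk is thus at least

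$$4-\frac2{|I|}-\frac2{|J|}-\frac2L-\frac{4h}{\sigma}\sqrt{\frac{\bar N}{|J|}}.$$

For adaptive designs, assume $m\le n$ and take $I=[m]$, $J=[n]$. The last term is $4L\sqrt{\Lambda/n}\to0$.

For a deterministic design, averaging gives an $L\times L$ submatrix with $\bar N\le L^2T/d$. The last term is at most $4L\sqrt{L\Lambda/d}\to0$.

Letting $L\to\infty$ proves (i).

### D.2 The lower bound two

Use (1.1) with $m_1=\lfloor m/2\rfloor$ and $n_1=\lfloor n/2\rfloor$. Independently, make each column of $P$ and $Q$ *null* or *spiked*, with equal probabilities. A null column is zero. A spiked column has one entry $h$ at a uniformly random position, and zeros elsewhere. The likelihood factorizes over columns, so they remain independent given the transcript.

For a column $j$ of $P$, let $Y_{kj}$ be the sum of the observations of entry $(k,j)$, and put $N_j=\sum_kN_{kj}$. The posterior odds of a spike are

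$$O_j=\frac1{m_1}\sum_{k=1}^{m_1}\exp\Big(\frac{hY_{kj}}{\sigma^2}-\frac{h^2N_{kj}}{2\sigma^2}\Big).$$

Conditionally on $j$ being null, each exponential is the terminal value of a mean-one martingale, and each $Y_{kj}$ has mean zero. Thus $\mathbb E[(\log O_j)_+\mid j\text{ null}]\le1$. Concavity of the logarithm gives

$$\mathbb E[\log O_j\mid j\text{ null}]\ge-\frac{h^2\,\mathbb E[N_j\mid j\text{ null}]}{2m_1\sigma^2}\ge-\frac{h^2\,\mathbb EN_j}{m_1\sigma^2}.$$

Using $|u|=2u_+-u$ and $\sum_jN_j\le T$, we obtain

$$\sum_j\mathbb E\big[\,|\log O_j|\,\mathbf 1\{j\text{ null}\}\big]\le n_1\Big(2+\frac{L^2\Lambda}{m_1n_1}\Big)=o(n_1\log n_\wedge).$$

Call a column *undecided* if $|\log O_j|\le\frac14\log n_\wedge$. This property depends only on the transcript. By Markov's inequality, the expected number of null columns that are not undecided is $o(n_1)$. The fraction of null columns tends to $1/2$ in probability. Hence, with probability tending to one, at least a third of the columns of $P$ are undecided. The same argument applies to $Q$.

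On this event, choose at least $n_\wedge/7$ disjoint pairs, each consisting of an undecided column of $P$ and one of $Q$. Each pair corresponds to a pure profile $z=(e_i,e_j)$ of $A$. By (2.2):

- If both columns are null, then $z\in\mathcal E_\tau(A)$.
- If both are spiked, every $(x,y)\in\mathcal E_\tau(A)$ has $x_i+y_j\le1/L$. Thus $\operatorname{dist}(z,\mathcal E_\tau(A))\ge4-2/L$.

By (F1), one of these configurations forces loss at least $2-1/L$. We can choose which one from $\operatorname{dist}(z,\widehat C)$, and hence from the transcript.

Each state of an undecided column has posterior probability at least $n_\wedge^{-1/4}/2$. The chosen configuration therefore has posterior probability at least $n_\wedge^{-1/2}/4$, independently across pairs. The conditional probability that it occurs for no pair is at most $\exp(-\sqrt{n_\wedge}/28)$. Thus $\liminf\mathfrak R^{\rm ad}\ge2-1/L$, and (ii) follows.

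### D.3 Shrinking toward one equilibrium

The following is the argument of Grigoriadis & Khachiyan (1995), with observation noise added.

**Lemma D.1.** *For every $K\ge1$, there is a rule using $K(m+n)$ queries whose output $\hat z$ satisfies*
$$\mathbb E\,g_A(\hat z)\le4\sqrt{(1+\sigma^2)(\log d)/K}\qquad\text{for all }A\in[-1,1]^{m\times n}.$$

*Proof.* Start with $U=0\in\mathbb R^m$ and $V=0\in\mathbb R^n$. In each round, independently draw $i$ with probability proportional to $e^{\eta U_i}$ and $j$ with probability proportional to $e^{-\eta V_j}$. Query column $j$ and add the observations to $U$. Separately query row $i$ and add the observations to $V$. Let $\hat z=(\hat x,\hat y)$ be the empirical frequencies of the draws after $K$ rounds.

In one round, the potential $\Phi=\sum_{k,l}e^{\eta(U_k-V_l)}$ is multiplied in conditional expectation by

$$e^{\eta^2\sigma^2}\,\mathbb E\,e^{\eta(A_{i'j}-A_{ij'})},$$

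where $(i',j')$ is an independent copy of $(i,j)$. The two entries are independent, identically distributed and in $[-1,1]$. Hoeffding's lemma bounds the factor by $e^{\eta^2(1+\sigma^2)}$. Initially $\Phi=d$. Taking $\eta=\sqrt{(\log d)/(K(1+\sigma^2))}$ and applying Jensen's inequality gives

$$\mathbb E\max_{k,l}(U_k-V_l)\le2\sqrt{K(1+\sigma^2)\log d}.$$

Each $U_k-V_l$ differs from $K[(A\hat y)_k-(A^\top\hat x)_l]$ by an $\mathcal N(0,2K\sigma^2)$ variable. By (F3), removing these errors adds at most $2\sigma\sqrt{K\log d}$ to the expected maximum. Divide by $K$. □

*Proof of (iii).* By passing to subsequences, assume $\rho\to\rho_\infty\in[0,\infty]$. The hypothesis lets us spend $o(T)$ queries on Lemma D.1 and obtain $\mathbb Eg_A(\hat z)=o(\tau)$, uniformly in $A$.

We next construct a compact set $\mathcal U$ and a number $s_0\in[0,1]$ such that, with probability tending to one uniformly in $A$,

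$$\mathcal E_\tau(A)\subseteq\mathcal U,\qquad s_0\,g_A(z)\le\tau\quad\text{for all }z\in\mathcal U. \tag{D.1}$$

If $\rho_\infty=\infty$, take $\mathcal U=\mathcal Z$ and $s_0=0$.

Otherwise $T/d\to\infty$. Spread the remaining queries uniformly to obtain $\widehat A$. Fix $\epsilon>0$ and put $\delta=(\rho_\infty+\epsilon)\tau$. A Gaussian union bound gives $\|\widehat A-A\|_\infty\le\delta$ with probability tending to one. On that event, (D.1) holds with

$$\mathcal U=\mathcal E_{\tau+2\delta}(\widehat A),\qquad s_0=\frac{\tau}{\tau+4\delta}.$$

Report $\widehat C=(1-s)\hat z+s\,\mathcal U$, where $s=(1+s_0)/2$. Under (D.1), each point of the target is within $4(1-s)=2(1-s_0)$ of $\widehat C$.

Conversely, a reported point $(1-s)\hat z+sz$ is within $4(s-s_0)=2(1-s_0)$ of $(1-s_0)\hat z+s_0z$. By convexity and (D.1), the latter has residual at most $\tau+g_A(\hat z)$. Lemma A.1 now gives

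$$\mathbb E\,d_{\rm H}(\widehat C,\mathcal E_\tau(A))\le2(1-s_0)+\frac{4\,\mathbb Eg_A(\hat z)}{\tau}+o(1)=2(1-s_0)+o(1).$$

If $\rho_\infty=\infty$, the leading term is $2$. Otherwise it is $8(\rho_\infty+\epsilon)/(1+4(\rho_\infty+\epsilon))$, and we let $\epsilon\downarrow0$. □
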